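\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dn}[1]{\lVert #1\rVert_*}
\newcommand{\inp}[2]{\langle #1,\,#2\rangle}
\newcommand{\ur}{u^{\mathsf r}}
\newcommand{\um}{u^{\mathsf m}}
\newcommand{\mar}{\hat\gamma}

\title{A Short Proof of the Implicit Regularization of\\ Mirror Descent via Dual Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separable dataset has many perfect linear classifiers, and the training algorithm decides which one is learned. Sun, Gatmiry, Ahn, and Azizan (2023) showed that mirror descent with a homogeneous potential and a small step size selects the limiting direction of the regularization path whenever that limit exists. We give a short, self-contained proof of their theorem, for all the potentials and losses it covers. The proof follows one number: the slack in H\"older's inequality between the dual iterate and the limiting direction. Late steps increase this number by a vanishing fraction of their length, and the perceptron argument controls the total length. No Bregman divergences or moving reference points are needed. The step size enters only through the boundedness of the gradients along the trajectory. Consequently, for Lipschitz losses such as the logistic loss, the theorem holds with every constant step size.
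\end{abstract}

\section{Introduction}

When a model has more parameters than data points, the training loss alone does not determine the learned predictor. The optimizer makes the remaining choice, and its preference is known as \emph{implicit regularization}. The basic example is separable linear classification with the logistic loss, where gradient descent (GD) converges in direction to the $\ell_2$-maximum-margin classifier \citep{soudry2018,ji2019}. For a general convex decreasing loss, GD follows the direction of the $\ell_2$-regularization path \citep{ji2020}.

\citet{sun2023} extended this picture to mirror descent (MD). Their main theorem says that MD with a homogeneous potential $\psi$ converges in direction to the limiting direction $\ur$ of the regularization path for the norm induced by $\psi$. Their proof bounds the Bregman divergence between the iterate $w_t$ and a reference point $(1+\alpha)\norm{w_t}\ur$ that moves with it. The motion creates cross terms, which call for a second telescoping argument, and the factor $1+\alpha$ must be removed at the end.

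In this paper we compare the dual iterate $z_t=\nabla\psi(w_t)$ directly with the fixed vector $\ur$, through the \emph{alignment gap}
\[
\Phi_t=\dn{z_t}-\inp{z_t}{\ur}.
\]
One inequality for $\Phi_{t+1}-\Phi_t$, summed once, gives $\Phi_t=o(\dn{z_t})$, and the theorem follows because the unit ball is strictly convex. Table~\ref{tab:main} compares the two proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{\textbf{Ingredients of the two proofs.} Both columns refer to the main theorem of \citet{sun2023} under the step-size condition of that paper.}
\label{tab:main}
\medskip
\begin{tabular}{|l|l|l|}
\hline
 & \citet{sun2023} & \textbf{This work}\\
\hline\hline
Quantity tracked & divergence to a moving point & gap to a fixed vector\\
Positive margin of $\ur$ & used & not used\\
Growth of the iterates & MD identity, $L(w_t)\to0$ & perceptron bound\\
Discretization error & MD identity, two power inequalities & strict convexity of the ball\\
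Telescoping & two nested sums & one sum of increments\\
Passage to the limit & rescaling, Bregman law of cosines & strict convexity of the ball\\
\hline
\end{tabular}
\end{table}

\subsection{Our contributions}
\begin{itemize}
\item In Section~\ref{sec:proof}, we prove the main theorem of \citet{sun2023} under weaker hypotheses. The potential need only be once differentiable, and the loss need not decrease along the iterates. Beyond that section, the proof uses only the definitions, one inequality for the gradient, and two elementary lemmas, proved in a few lines each in Appendices~\ref{app:basic} and~\ref{app:potential}.
\item In Section~\ref{sec:steps}, we draw three further conclusions from the same estimate. Every constant step size works for a Lipschitz loss. For every loss and potential in the class, all step sizes below a positive threshold work. Normalized MD with the exponential loss converges in direction for every degree of homogeneity and every initialization.
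\end{itemize}

\subsection{Related work}

\paragraph{Regularization paths and general losses.}
The closest works are \citet{ji2020} for GD, \citet{sun2022} for $\ell_p^p$ potentials, and \citet{sun2023} for homogeneous potentials. From \citet{ji2020} we take the idea of comparing an iterate, by convexity, with the regularized solution of the same norm. Their argument for gradient flow compares the growth of $\inp{w_t}{\ur}$ with that of $\norm{w_t}_2$, and is the Euclidean ancestor of ours. An intermediate step of \citet{sun2023} likewise bounds $\inp{\nabla\psi(w_t)}{\ur}$ from below, and is then fed into their Bregman sum. We observe that a bound of this kind already finishes the proof, and we obtain it without their MD identity. All three papers also use that $\ur$ has positive margin. This is a separate lemma in \citet{ji2020} and is asserted without proof in the two MD papers. Our main argument does not need it.

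\paragraph{Perceptron analysis.}
Bounding the total length of the updates by their correlation with a separator is the argument of \citet{novikoff1962}. Differences between the norm of an accumulated update vector and its correlation with a target appear as measures of progress in the mistake bounds of \citet{grove2001}. The alignment gap is such a measure, with $\ur$ as the target.

\paragraph{Losses with exponential tails.}
Other analyses of MD specialize the loss and change the dynamics. \citet{wang2023} obtain fast rates for averaged and accelerated variants through a bilinear game. \citet{pesme2024} treat the continuous-time flow, including non-homogeneous potentials, by passing to the limit in the dual variable, and \citet{jacobs2026} study the flow on homogeneous networks. \citet{yang2026} prove rates for normalized MD with momentum, again using a Bregman divergence to a moving point. These results do not cover fixed-step MD with a general loss. For GD with the logistic loss, convergence in direction at every constant step size is due to \citet{wu2023}, who also show that large steps can cause divergence under the exponential loss.

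\section{Background}
\label{sec:background}

\subsection{Problem setting}

Given examples $(x_i,y_i)\in\R^d\times\{\pm1\}$ for $i=1,\dots,n$, write $a_i=y_ix_i$ and
\[
L(w)=\frac1n\sum_{i=1}^n\ell(\inp{a_i}{w}).
\]
The following is in force throughout.

\begin{assumption}\label{as:data}
The loss $\ell:\R\to\R$ is convex, differentiable, and strictly decreasing, with infimum $0$. The data are separable: some $w$ satisfies $\inp{a_i}{w}>0$ for all $i$.
\end{assumption}

It follows that $\ell'$ is continuous and negative, that $|\ell'|$ is nonincreasing, and that $\ell(s)\to\infty$ as $s\to-\infty$.

\subsection{Preliminaries on mirror descent}

Mirror descent \citep{nemirovski1983} with a differentiable, strictly convex potential $\psi$ takes gradient steps in the dual variable $z_t=\nabla\psi(w_t)$:
\begin{equation}\tag{\textsf{MD}}\label{eq:md}
z_{t+1}=z_t+g_t,\qquad g_t=-\eta_t\nabla L(w_t),\qquad \eta_t>0.
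\end{equation}
The initial point $w_0$ is arbitrary. In \citet{sun2023}, a constant step size $\eta_t=\eta$ counts as sufficiently small if $f=\psi-\eta L$ is convex, either globally or along the iterates. In both cases, what their proof uses is
\begin{equation}\label{eq:small}
f(w_{t+1})\ge f(w_t)+\inp{\nabla f(w_t)}{w_{t+1}-w_t}\qquad\text{for all }t.
\end{equation}
It is standard that this makes the loss monotone \citep{lu2018,sun2023}. We need only a weak consequence, proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:bounded}
If \eqref{eq:small} holds, then the sequence $\nabla L(w_t)$ is bounded.
\end{lemma}

\subsection{Preliminaries on implicit regularization}

Let $\norm{\cdot}$ be a norm on $\R^d$ with dual norm $\dn{\cdot}$, and put $C=\max_i\dn{a_i}$.

\begin{definition}
For $B>0$, let $\bar w(B)$ minimize $L$ over $\{\norm{w}\le B\}$. This curve is the \textbf{regularization path}. The \textbf{regularized direction} is $\ur=\lim_{B\to\infty}\bar w(B)/B$, when the limit exists.
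\end{definition}

\begin{definition}
The \textbf{margin} of $w$ is $\gamma(w)=\min_i\inp{a_i}{w}$. A \textbf{max-margin direction} $\um$ is a maximizer of $\gamma$ over the unit ball, and $\mar=\gamma(\um)>0$.
\end{definition}

Since $-\nabla L(w)=\frac1n\sum_i|\ell'(\inp{a_i}{w})|\,a_i$, we have
\begin{equation}\label{eq:grad}
\dn{\nabla L(w)}\le\frac Cn\sum_{i=1}^n|\ell'(\inp{a_i}{w})|\le A\inp{-\nabla L(w)}{\um},\qquad A:=C/\mar .
\end{equation}
The middle term is positive, so $\nabla L$ never vanishes. Hence $\norm{\bar w(B)}=B$, and $\ur$ is a unit vector.

\section{Mirror Descent with Homogeneous Potential}

From now on the potential satisfies the following condition.

\begin{assumption}\label{as:potential}
The function $\psi:\R^d\to\R$ is differentiable, strictly convex, and positive away from the origin. There is $\beta>1$ such that $\psi(cw)=|c|^\beta\psi(w)$ for all $c\in\R$ and $w\in\R^d$.
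\end{assumption}

This is Assumption~1 of \citet{sun2023} without the requirements on second derivatives. The function $\psi^{1/\beta}$ is absolutely homogeneous and positive away from the origin, and its unit sublevel set is convex. It is therefore a norm, the one denoted $\norm{\cdot}_\psi$ in that paper, and we fix
\[
\norm{w}:=\psi(w)^{1/\beta}.
\]
The update \eqref{eq:md} is well defined: $w_{t+1}$ is the unique minimizer of the coercive, strictly convex function $\psi-\inp{z_{t+1}}{\cdot}$.

We use two standard properties of this geometry, verified in Appendix~\ref{app:potential}. The direction of $w$ maximizes $\inp{\nabla\psi(w)}{\cdot}$ on the unit sphere, and every near-maximizer is close to it.

\begin{lemma}\label{lem:geometry}
Let $w=\norm{w}v$ with $\norm{v}=1$, and let $z=\nabla\psi(w)$. Then
\begin{equation}\label{eq:align}
\inp{z}{v}=\dn{z}=\beta\norm{w}^{\beta-1}.
\end{equation}
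There is a nondecreasing function $\omega$ on $[0,\infty)$, depending only on the norm, with $\omega(\delta)\to0$ as $\delta\to0$, such that for $w\ne0$ and every unit vector $v'$,
\begin{equation}\label{eq:near}
\norm{v-v'}\le\omega\!\left(\frac{\inp{z}{v-v'}}{\dn{z}}\right).
\end{equation}
\end{lemma}

\subsection{Main theoretical results}
\label{sec:proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:potential}, suppose that $\ur$ exists. Run \eqref{eq:md} with a constant step size $\eta>0$ for which the gradients $\nabla L(w_t)$ stay bounded. Then $\norm{w_t}\to\infty$ and
\[
\lim_{t\to\infty}\frac{w_t}{\norm{w_t}}=\ur .
\]
In particular, by Lemma~\ref{lem:bounded}, this holds whenever $\eta$ is sufficiently small in the sense of \eqref{eq:small}.
\end{theorem}

The last sentence is the main theorem of \citet[Section 3.1]{sun2023}. To prove it, let $v_t=w_t/\norm{w_t}$ (any unit vector if $w_t=0$), and define the alignment gap and the length of the dual path by
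\[
\Phi_t=\dn{z_t}-\inp{z_t}{\ur}=\inp{z_t}{v_t-\ur}\ge0,\qquad s_T=\sum_{t<T}\dn{g_t}.
\]
Summing \eqref{eq:grad} gives the perceptron bound
\begin{equation}\label{eq:length}
s_T\le A\inp{z_T-z_0}{\um}\le A\big(\dn{z_T}+\dn{z_0}\big).
\end{equation}
Thus errors that are small relative to each step add up to an error that is small relative to $\dn{z_T}$. They do not have to be summable, and this is why no smoothness estimate is needed. The next lemma applies this observation to the gap.

\begin{lemma}\label{lem:gap}
Suppose that $\ur$ exists, and fix $w_0$. For all $\varepsilon,G>0$ there is $K>0$, independent of $T$ and of the step sizes, such that
\[
\dn{g_t}\le G\ \text{ for all }t<T\qquad\Longrightarrow\qquad\Phi_T\le\varepsilon\dn{z_T}+K .
\]
\end{lemma}

\begin{proof}
Let $t<T$. Since $v_t$ maximizes $\inp{z_t}{\cdot}$ on the unit sphere,
\begin{equation}\label{eq:step}
\Phi_{t+1}=\inp{z_t+g_t}{v_{t+1}-\ur}\le\Phi_t+\inp{g_t}{v_{t+1}-\ur}.
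\end{equation}
The last term is always at most $2\dn{g_t}$. When $w_t\ne0$, two observations improve this bound.

\emph{The regularized solution is at least as well aligned with the step as the iterate is.} Put $B=\norm{w_t}$ and $u_t=\bar w(B)/B$. By convexity, $\inp{\nabla L(w_t)}{\bar w(B)-w_t}\le L(\bar w(B))-L(w_t)\le0$. That is, $\inp{g_t}{v_t-u_t}\le0$.

\emph{The direction turns slowly.} Since $v_{t+1}$ maximizes $\inp{z_t+g_t}{\cdot}$ on the unit sphere, we have $\inp{z_t}{v_t-v_{t+1}}\le\inp{g_t}{v_{t+1}-v_t}\le2G$. By \eqref{eq:near}, $\norm{v_{t+1}-v_t}\le\omega(2G/\dn{z_t})$.

Writing $v_{t+1}-\ur=(v_{t+1}-v_t)+(v_t-u_t)+(u_t-\ur)$ in \eqref{eq:step} now gives
\begin{equation}\label{eq:key}
\Phi_{t+1}-\Phi_t\le\dn{g_t}\,\Big[\,\omega\big(2G/\dn{z_t}\big)+\norm{u_t-\ur}\,\Big].
\end{equation}
By \eqref{eq:align} and the definition of $\ur$, there is $R>0$, depending only on $\varepsilon,G,\psi,L$, such that the bracket is at most $\varepsilon/A$ whenever $\dn{z_t}\ge R$. By \eqref{eq:length}, this is the case once $s_t\ge S:=A(R+\dn{z_0})$. The earlier steps, those with $s_t<S$, have total length at most $S+G$. Summing the increments and using \eqref{eq:length} again,
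\[
\Phi_T\le\Phi_0+2(S+G)+\frac\varepsilon A\,s_T\le\varepsilon\dn{z_T}+\underbrace{\Phi_0+2(S+G)+\varepsilon\dn{z_0}}_{K}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $s_t$ were bounded, then $z_t$ would be bounded, and so would $w_t$ by \eqref{eq:align}. As $\nabla L$ is continuous and never zero, $\dn{g_t}$ would then be bounded away from zero, which contradicts the boundedness of $s_t$. So $s_t\to\infty$.

By \eqref{eq:length} and \eqref{eq:align}, both $\dn{z_t}$ and $\norm{w_t}$ tend to infinity. The steps $g_t$ are bounded, so Lemma~\ref{lem:gap} yields $\Phi_t/\dn{z_t}\to0$. By \eqref{eq:near}, $\norm{v_t-\ur}\le\omega(\Phi_t/\dn{z_t})\to0$.
\end{proof}

For the logistic and exponential losses, the following known fact turns Theorem~\ref{thm:main} into a statement about margins \citep{rosset2004,ji2020,sun2023}. It does not involve the algorithm. Appendix~\ref{app:margin} recalls the usual proof.

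\begin{proposition}\label{prop:margin}
If $\ell(s)e^{\lambda s}\to b$ as $s\to\infty$ for some $\lambda,b>0$, then $\um$ is unique, $\ur$ exists, and $\ur=\um$.
\end{proposition}

\subsection{Large, small, and variable step sizes}
\label{sec:steps}

The results of this section are not needed for Theorem~\ref{thm:main}. They show what is gained by replacing \eqref{eq:small} with bounded gradients. First, a Lipschitz loss has bounded gradients everywhere, so we immediately obtain the following.

\begin{corollary}
If $\ell$ is Lipschitz and $\ur$ exists, then $w_t/\norm{w_t}\to\ur$ for every constant step size $\eta>0$. For the logistic loss, the limit is $\um$.
\end{corollary}

Second, one may read ``sufficiently small'' literally, as ``below some positive threshold.'' Global convexity of $\psi-\eta L$ does not supply such a threshold. Indeed, for $\beta>2$ and the exponential loss, $r\mapsto|r|^\beta-\eta L(r\um)$ has a negative second derivative at $0$ for every $\eta>0$. \citet[Appendix D]{sun2023} handle this case by adding a quadratic term to the potential. Because the constant in Lemma~\ref{lem:gap} does not depend on the step size, we can prove the literal statement with no change to $\psi$, and for every loss.

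\begin{proposition}\label{prop:threshold}
Suppose that $\ur$ exists. For each $w_0$ there is $\bar\eta>0$ such that every constant step size $\eta\in(0,\bar\eta]$ keeps $\nabla L(w_t)$ bounded. For all such $\eta$, we therefore have $w_t/\norm{w_t}\to\ur$.
\end{proposition}

The proof is an induction, given in Appendix~\ref{app:steps}. Finally, Lemma~\ref{lem:gap} allows variable step sizes, so it applies to the normalized method of \citet[Section 3.3]{sun2023}.

\begin{corollary}
Let $\ell(s)=e^{-s}$ and $\eta_t=c/(\sqrt{t+1}\,L(w_t))$ for any $c>0$. Then $w_t/\norm{w_t}\to\um$ for every $\beta>1$ and every $w_0$.
\end{corollary}

\begin{proof}
Here \eqref{eq:grad} gives $\mar L(w)\le\dn{\nabla L(w)}\le CL(w)$, so $c\mar\le\sqrt{t+1}\,\dn{g_t}\le cC$. The steps are therefore bounded and $s_t\to\infty$. Apply Proposition~\ref{prop:margin} and the second paragraph of the proof of Theorem~\ref{thm:main}.
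\end{proof}

For comparison, \citet{sun2023} assume $\beta<(3+\sqrt5)/2$ and a small initial loss, and \citet{yang2026} treat smoothed potentials with $\beta\ge2$. Both give rates, which we do not.

\section{Conclusion and Future Work}

The directional convergence of mirror descent rests on three facts. A gradient step is at least as well aligned with the regularized solution as with the current iterate. A bounded step barely turns a long dual vector. On separable data, the length of the dual path is comparable to its displacement. The first two give \eqref{eq:key}, and the third lets us sum it. Two questions are left by this approach.
\begin{itemize}
\item Inequality \eqref{eq:key} separates the effect of the norm, through $\omega$, from that of the regularization path. When does it lead to sharp rates?
\item Can a similar gap handle general losses for non-homogeneous potentials whose limiting unit ball has flat faces, such as the hyperbolic entropy?
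\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:bounded}}
\label{app:basic}

Since $\nabla f(w_t)=\nabla\psi(w_{t+1})$, condition \eqref{eq:small} and the convexity of $\psi$ give
\[
f(w_{t+1})-f(w_t)\ge\inp{\nabla\psi(w_{t+1})}{w_{t+1}-w_t}\ge\psi(w_{t+1})-\psi(w_t).
\]
This says that $L(w_{t+1})\le L(w_t)$. Hence $\ell(\inp{a_i}{w_t})\le nL(w_0)$ for all $i$ and $t$. The numbers $\inp{a_i}{w_t}$ are thus bounded below, so the coefficients $|\ell'(\inp{a_i}{w_t})|$ of the gradient are bounded. \qed

\section{Properties of the Potential: Proof of Lemma~\ref{lem:geometry}}
\label{app:potential}

If $w=0$, then $z=0$ because the origin minimizes $\psi$, and \eqref{eq:align} holds. Otherwise put $r=\norm{w}$. For every unit vector $v'$, convexity gives $\inp{z}{rv'-rv}\le\psi(rv')-\psi(rv)=0$. Therefore
\[
\dn{z}=\inp{z}{v}=\frac{d}{dr}\psi(rv)=\beta r^{\beta-1}.
\]
For \eqref{eq:near}, define
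\[
\omega(\delta)=\max\big\{\norm{p-q}:\ \norm{p}=\norm{q}=1,\ \norm{p+q}\ge2-\delta\big\}.
\]
By strict convexity of $\psi$, distinct unit vectors satisfy $\norm{p+q}<2$. Compactness of the sphere then gives $\omega(\delta)\to0$ as $\delta\to0$. Finally,
\[
\norm{v+v'}\ge\frac{\inp{z}{v+v'}}{\dn{z}}=2-\frac{\inp{z}{v-v'}}{\dn{z}},
\]
and \eqref{eq:near} follows from the definition of $\omega$. \qed

\section{Discussion of Step Sizes}
\label{app:steps}

This appendix proves Proposition~\ref{prop:threshold}. It is the only place where the margin of $\ur$ matters.

\subsection{The regularized direction separates the data}

For Euclidean data in the unit ball, \citet{ji2020} prove $\gamma(\ur)\ge\mar^2/(2n)$ using the integrability of $\ell'$. The following is a finite-difference variant of their idea, valid in any norm.

\begin{lemma}\label{lem:positive}
If $\ur$ exists, then $\gamma(\ur)\ge\mar/(n+1)$.
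\end{lemma}

\begin{proof}
Put $\theta=\mar/(n+1)$ and $F(B)=L(\bar w(B))>0$. Suppose that $\inp{a_j}{\ur}<\theta$ for some $j$. Then there is $B_0\ge1$ such that $\inp{a_j}{\bar w(B)}\le\theta B$ for all $B\ge B_0$.

Adding $\um$ to $\bar w(B)$ produces a vector of norm at most $B+1$ and raises every $\inp{a_i}{\cdot}$ by at least $\mar$. All $n$ losses decrease. Keep only the decrease of the $j$th, and note that $s\mapsto\ell(s)-\ell(s+\mar)$ is nonincreasing by convexity. For $B\ge B_0$ this gives
\[
n\big(F(B)-F(B+1)\big)\ge\ell(\theta B)-\ell\big(\theta(B+n+1)\big).
\]
Sum over $B=B_0,B_0+1,\dots$, using $\ell(s)\to0$ as $s\to\infty$. Since $\theta(B_0+n)\le\mar B_0$, we obtain
\[
nF(B_0)\ge\sum_{k=0}^{n}\ell\big(\theta(B_0+k)\big)\ge(n+1)\,\ell(\mar B_0)\ge(n+1)L(B_0\um)\ge(n+1)F(B_0),
\]
which is impossible.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:threshold}}

By Lemma~\ref{lem:positive}, we can choose $\varepsilon>0$ with $C\omega(2\varepsilon)\le\gamma(\ur)$. Take $K$ from Lemma~\ref{lem:gap} for this $\varepsilon$ and $G=1$. Define $r>0$ and $\bar\eta$ by
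\[
\beta r^{\beta-1}=K/\varepsilon,\qquad\bar\eta=\frac1{C\,|\ell'(-Cr)|}.
\]
Let $\eta\le\bar\eta$. We show by induction on $T\ge0$ that $\dn{g_T}\le1$. Assume that $\dn{g_t}\le1$ for all $t<T$.

If $\norm{w_T}\le r$, then $\gamma(w_T)\ge-Cr$. If $\norm{w_T}>r$, then $K<\varepsilon\dn{z_T}$ by \eqref{eq:align}, so Lemma~\ref{lem:gap} gives $\Phi_T\le2\varepsilon\dn{z_T}$. By \eqref{eq:near},
\[
\gamma(v_T)\ge\gamma(\ur)-C\norm{v_T-\ur}\ge\gamma(\ur)-C\omega(2\varepsilon)\ge0 .
\]
In both cases $\gamma(w_T)\ge-Cr$, and \eqref{eq:grad} yields $\dn{g_T}\le\eta C|\ell'(-Cr)|\le1$. This closes the induction. The gradients are bounded by $1/\eta$, so Theorem~\ref{thm:main} applies. \qed

\section{Proof of Proposition~\ref{prop:margin}}
\label{app:margin}

The midpoint of two distinct max-margin directions would have margin at least $\mar$ and norm less than $1$. Rescaling it would give a margin larger than $\mar$, so $\um$ is unique.

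Fix $\varepsilon\in(0,\mar)$. For all large $B$, the optimality of $\bar w(B)$ and the tail condition give
\[
\ell\big(\gamma(\bar w(B))\big)\le nL(\bar w(B))\le nL(B\um)\le n\,\ell(\mar B)<\ell\big((\mar-\varepsilon)B\big).
\]
As $\ell$ is decreasing, $\gamma(\bar w(B)/B)>\mar-\varepsilon$. Every limit point of $\bar w(B)/B$ as $B\to\infty$ therefore maximizes the margin and equals $\um$. By compactness, $\bar w(B)/B\to\um$. \qed

\end{document}
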